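# MULTIPLY OUT, RELABEL: SHORT PROOFS OF WHICH FEATURES A RECOGNIZER NEEDS AND WHICH IT CAN RAISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that recognizes the word problem of a finite abelian group represents some of the group's characters. Two recent results say which. The characters of a solution generate the dual group. And if exchanged symbols start with equal input weights, training keeps them equal, while the state's correlation with every character the symmetry moves falls geometrically with the length of the string. We prove both results in full with fewer tools. The first follows from multiplying out one product, with no appeal to the duality of subgroups. Both halves of the second follow from one change of variables in the string, with no group action on the weights and no conditional distributions. The same arguments bound the number of factors needed to generate a character, and the total energy of the moved features.

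## 1 INTRODUCTION

Networks trained on the arithmetic of a group often compute with a few of its Fourier features (Nanda et al., 2023; Chughtai et al., 2023), and the input encoding can set the order in which these appear (Marchetti et al., 2026). Anonymous (2027), which we call the **source**, studies a network that is told only whether the running sum is zero, and finds that a symmetry of the task selects the first feature. Here we ask how little is needed to prove the theory behind that finding.

Specifically, two statements can be called the source's main theorem, and we prove both. Its only numbered theorem, Theorem 1, says that the features of a solution generate the dual group. The result its abstract leads with, Lemma 3, says that symmetric input weights stay symmetric and cap every feature the symmetry moves. We prove that lemma in the four-part form of the source's appendix A.4, with the same constant. We know of no earlier proofs of these statements but the source's, and we assume none of its results.

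We begin with the features a solution needs. The source argues through a joint kernel and quotes a formula for its order. We observe that the accept bit is a polynomial in the readout and contains every character (section 3.1). The device is borrowed from the Burnside–Brauer theorem (Brauer, 1964).

We then turn to the features that can rise. The source has one argument for the weights, through a group action on them, and another for the cap, through the law of a string given its orbits. We replace both by relabelling the string. One symmetry applied at every position keeps the weights equal, and a separate symmetry at each position gives the cap (section 3.2). The earlier proofs are already short, so the gain lies mainly in the number of tools; section 4 says which are removed and which remain.

## 2 PROBLEM SETTING

### 2.1 The task

Let $G$ be a finite abelian group and $A$ a finite alphabet with a shift $\sigma:A\to G$. A string $x=s_1\cdots s_T$ has independent symbols drawn from a distribution $p$. We assume that the shifts of the symbols of positive probability generate $G$. The state and the label at position $t$ are

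$$c_t=\sigma(s_1)+\cdots+\sigma(s_t),\qquad y_t=\mathbf 1[c_t=0].$$

### 2.2 The network and its code

The weights are one **input column** $u_s$ for each symbol, and further weights $\theta'$ that do not depend on the symbol. The hidden state and the loss on a string have the form

$$h_T=F(u_{s_1},\dots,u_{s_T};\theta')\in\mathbb R^H,\qquad \ell=\ell(u_{s_1},\dots,u_{s_T};\,y_1,\dots,y_T,\theta').$$

This covers recurrent networks, transformers and state-space models that read symbols through an embedding. The expected loss $\mathcal L$ is a fixed average of $\mathbb E\,\ell$ over finitely many lengths. We take $\ell$ to be differentiable in the columns and in $\theta'$. For gradient flow we take its gradient to be locally Lipschitz, as the source's proof does.

A **code** is a map $\varphi:G\to\mathbb R^H$; the network's code at length $T$ is $\varphi(c)=\mathbb E[h_T\mid c_T=c]$. A code **solves** the task if some readout $b\in\mathbb R^H$ has $b\cdot\varphi(0)>b\cdot\varphi(c)$ for all $c\ne0$.

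### 2.3 Characters and features

The characters, the homomorphisms from $G$ to the unit circle, form the group $\widehat G$. We write $d(\widehat G)$ for its least number of generators. Like any function on $G$, a code has a unique expansion

$$\varphi=\sum_{\chi\in\widehat G}v_\chi\,\chi,\qquad v_\chi=\frac1{|G|}\sum_{c\in G}\varphi(c)\,\overline{\chi(c)}.\tag{1}$$

A non-trivial character is **carried** if $v_\chi\ne0$. A **feature**, or **class**, is a set $\{\chi,\bar\chi\}$. For a symbol $s$ we abbreviate $\chi(\sigma(s))$ to $\chi(s)$, so that $\chi(c_T)=\prod_t\chi(s_t)$.

### 2.4 The symmetries

Let $\Gamma$ be a finite group that acts on $G$ by automorphisms and on $A$ by permutations, with

$$\sigma(\alpha s)=\alpha\,\sigma(s),\qquad p(\alpha s)=p(s)\qquad(\alpha\in\Gamma,\ s\in A).$$

Its elements are the **symmetries**. The source's symmetry groups have this form under both of its alphabets, at every no-op weight, and on its uniform random strings.

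A character is **protected** if $\chi\circ\alpha=\chi$ for all $\alpha\in\Gamma$, and **moved** otherwise. The **subspace** $S$ is the linear space of weights with $u_{\alpha s}=u_s$ for all $\alpha$ and $s$. Finally, put

$$\hat\chi(s)=\frac1{|\Gamma|}\sum_{\alpha\in\Gamma}\chi(\alpha s),\qquad \kappa_\chi=\sum_{s\in A}p(s)\,|\hat\chi(s)|^2.\tag{2}$$

Since $\hat\chi(s)$ is the mean of $\chi$ over the orbit of $s$, this $\kappa_\chi$ is the constant of the source's equation 11.

## 3 WHICH FEATURES ARE NEEDED, AND WHICH ARE CAPPED

### 3.1 Which features are needed

**Theorem 1** (Theorem 1 of the source)**.** *The carried characters of a code that solves the task generate $\widehat G$. In particular, they fill at least $d(\widehat G)$ classes.*

*Proof.* Let $f=b\cdot\varphi$ for a solving readout $b$. Let $\lambda_1,\dots,\lambda_r$ be the distinct values of $f$ on the non-zero states, and put

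$$P=(f-\lambda_1)\cdots(f-\lambda_r).$$

The function $P$ is non-zero at $0$ and nowhere else, so by equation 1 every character occurs in it, with coefficient $P(0)/|G|$. Each factor is a constant plus a combination of carried characters, so multiplying out produces only products of carried characters. Hence every character is such a product. As $\bar\chi=\chi^{-1}$, one character from each carried class is enough to generate. □

For example, at $G=\mathbb Z_4$ take $\chi(c)=i^c$ and $f=(\chi+\bar\chi)/2$. The values at the non-zero states are $0$ and $-1$, and $P=f(f+1)=(1+\chi+\chi^2+\chi^3)/2$.

### 3.2 Which features are capped

**Theorem 2** (Lemma 3 of the source, in full)**.**

*(i) Gradient flow on $\mathcal L$ started in $S$ stays in $S$. The same holds for Adam started with zero moments.*

*(ii) For weights in $S$, the orbits of $s_1,\dots,s_T$ determine $h_T$.*

*(iii) For weights in $S$, every length $T$ and every character $\chi$,*

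$$\big\|\mathbb E\big[h_T\,\overline{\chi(c_T)}\big]\big\|^2\le\kappa_\chi^T\;\mathbb E\|h_T\|^2.\tag{3}$$

*(iv) A protected character has $\kappa_\chi=1$, and a moved character has $\kappa_\chi<1$.*

The proof rests on one change of variables. For $\rho=(\alpha_1,\dots,\alpha_T)\in\Gamma^T$, the **relabelled** string $\rho x=(\alpha_1s_1)\cdots(\alpha_Ts_T)$ has the same law as $x$. So for functions $X$ and $Y$ of the string,

$$X\circ\rho=X\quad\Longrightarrow\quad\mathbb E\big[X(x)\,Y(x)\big]=\mathbb E\big[X(x)\,Y(\rho x)\big].\tag{4}$$

On the subspace a relabelling changes none of the columns the network reads. We may therefore take $X$ to be the hidden state, and averaging over $\rho$ gives the cap. When the $\alpha_t$ are all equal the labels are unchanged too. We may then take $X$ to be the error propagated back to one position, and exchanged symbols receive equal gradients. Appendix A.1 gives the whole proof.

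## 4 WHAT THE PROOFS REMOVE, AND WHAT THEY ADD

### 4.1 What is removed

Table 1: The steps of the source's proofs that are no longer needed.

| statement | steps in the source | replaced by |
|---|---|---|
| Theorem 1 | pass to the joint kernel; quote the duality formula for its order | multiplying out $P$ |
| Theorem 2(i) | let $\Gamma$ act on the weights; prove the loss invariant at all weights; differentiate, using orthogonality of the action; identify the fixed space; show that Adam commutes with the action | equation 4 and the chain rule |
| Theorem 2(iii) | condition on the sequence of orbits; find the conditional law of the symbols; integrate over the law of the orbits | equation 4, averaged |

The proof of Theorem 1 now uses only equation 1, which is needed to state the theorem. The proof of Theorem 2 considers one weight vector at a time and one distribution of strings.

Four elementary steps are shared with the source: uniqueness of the flow, the coordinatewise form of Adam, the Cauchy–Schwarz inequality, and the equality case of the triangle inequality. Our average over relabellings also equals the source's conditional expectation. So in part (iii) the estimate is the same, and the saving is that it needs no tool beyond that of part (i).

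### 4.2 What is added

The product $P$ has $r$ factors, so every character is a product of at most $r$ carried characters, where $r$ counts the readout's values on the rejecting states. This is sharp. For $f(c)=\cos(2\pi c/m)$ on $\mathbb Z_m$ we have $r=\lfloor m/2\rfloor$, and the character of frequency $\lfloor m/2\rfloor$ needs that many factors.

The proof of the cap applies to any quantity that relabelling leaves unchanged. Applied to the hidden state with its protected part subtracted, it bounds all the moved features of the code together (appendix A.2).

**Lemma 3.** *Let $q(c)=|G|\,\mathbb P(c_T=c)$ have minimum $q_{\min}>0$. For weights in $S$, the code at length $T$ satisfies*

$$\sum_{\chi\text{ moved}}\|v_\chi\|^2\le\frac{\mathbb E\|h_T\|^2}{q_{\min}^2}\sum_{\chi\text{ moved}}\kappa_\chi^T.\tag{5}$$

The source's equation 15 pays for a non-uniform end state by an added term, and equation 5 pays by a factor. This helps when a protected feature mixes slowly. On the source's random strings at $(6,3,3)$, its Table 3 bounds the energy of each moved character by $1.1\times10^{-3}\,\mathbb E\|h_T\|^2$. Lemma 3 bounds all 36 together by $2.7\times10^{-7}\,\mathbb E\|h_T\|^2$. Where mixing is fast, the source's bound on one character can be smaller than our bound on the sum.

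## 5 RELATED WORK

Three lines of work lie close to these proofs.

**Powers of a character.** The Burnside–Brauer theorem says that if a faithful character of a finite group takes $n$ values, then every irreducible character occurs in one of its powers $0,\dots,n-1$ (Burnside, 1911; Brauer, 1964). Steinberg (2014) extends Brauer's bound to monoids, and Fulman (2004) relates it to the bound on a graph's diameter by its number of eigenvalues. Our product is the standard device of this subject. A readout need not be the character of a representation, but the device needs only that its value at the identity is taken nowhere else.

**Invariant sets of weights.** Part (i) is an instance of symmetric criticality (Palais, 1979), which is well known in deep learning (Şimşek et al., 2021; Chen et al., 2023; Ziyin, 2024). Changing variables in the data is also an established method; Musat et al. (2026) use likelihood-preserving changes of the input to study the training of transformers.

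**Limits from invariance.** Averaging over a group is classical. Abbe & Boix-Adserà (2022) bound what equivariant training learns through correlations with the group translates of a target. Zhang & Li (2026) bound the accuracy of state trackers that ignore the order of their input. The network of Theorem 2 sees the order and ignores which member of an orbit it has read.

## 6 CONCLUSION

The features of a solution generate the dual group because the accept bit is a polynomial in the readout (Theorem 1). Symmetric columns stay symmetric, and cap the moved features, because the network cannot see a relabelling of its input (Theorem 2). Like the lemma it reproves, Theorem 2 concerns columns that agree exactly. We do not treat the source's results on cost and on keeping, or its open question of how nearly the columns must agree.

## AI USE STATEMENT

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been machine-checked.

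## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Section 2 states every assumption, and section 3.1 and appendix A contain every proof.

## A PROOFS

Theorem 1 was proved in section 3.1. The two remaining statements follow here.

### A.1 Theorem 2

*Proof.* Fix weights in $S$. Then $x$ and $\rho x$ feed the network the same columns, for every $\rho\in\Gamma^T$.

(i) Let $g_t$ be the gradient of $\ell$ in its $t$-th argument. It depends on the string only through the columns read and the labels. The relabelling $\rho=(\alpha,\dots,\alpha)$ turns each $c_t$ into $\alpha c_t$, so it changes no label, and hence no $g_t$. By the chain rule, and equation 4 with $X=g_t$ and $Y=\mathbf 1[s_t=\alpha s]$,

$$\nabla_{u_{\alpha s}}\mathbb E\,\ell=\sum_t\mathbb E\big[g_t\,\mathbf 1[s_t=\alpha s]\big]=\sum_t\mathbb E\big[g_t\,\mathbf 1[s_t=s]\big]=\nabla_{u_s}\mathbb E\,\ell.$$

Averaging over lengths, $\nabla\mathcal L$ maps $S$ into $S$. The flow can thus be solved inside $S$, and since $\nabla\mathcal L$ is locally Lipschitz it has no other solution. Adam updates every coordinate by the same rule from its value, moments and gradient. So by induction on the step, the columns of an orbit keep equal values and equal moments.

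(ii) The orbit of $s_t$ determines $u_{s_t}$, and these columns determine $h_T$.

(iii) Apply equation 4 with $X=h_T$ and $Y=\prod_t\overline{\chi(s_t)}$, and average over all $\rho$:

$$\mathbb E\big[h_T\,\overline{\chi(c_T)}\big]=\frac1{|\Gamma|^T}\sum_{\alpha_1,\dots,\alpha_T}\mathbb E\Big[h_T\prod_t\overline{\chi(\alpha_ts_t)}\Big]=\mathbb E\Big[h_T\prod_t\overline{\hat\chi(s_t)}\Big].$$

The symbols are independent, so the last product has mean squared modulus $\kappa_\chi^T$. The Cauchy–Schwarz inequality gives equation 3.

(iv) The number $\hat\chi(s)$ is an average of the unit complex numbers $\chi(\alpha s)$. Its modulus is at most 1, with equality exactly when they all equal $\chi(s)$. So $\kappa_\chi\le1$, with equality exactly when every $\chi\circ\alpha$ agrees with $\chi$ on the shifts of positive probability. These shifts generate $G$, so equality means that $\chi$ is protected. □

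### A.2 Lemma 3, and the example

*Proof of Lemma 3.* Among the combinations $\psi:G\to\mathbb C^H$ of protected characters, choose the one that minimises $\mathbb E\|h_T-\psi(c_T)\|^2$, and put $e=h_T-\psi(c_T)$. As the residual of an orthogonal projection, $e$ has $\mathbb E\|e\|^2\le\mathbb E\|h_T\|^2$, and $\mathbb E[e\,\overline{\chi(c_T)}]=0$ for every protected $\chi$.

A protected character has $\chi(\alpha s)=\chi(s)$, so no relabelling changes $\psi(c_T)$, and none changes $e$. The proof of part (iii) used no other property of $h_T$, so equation 3 holds for $e$.

At a moved character the coefficient of $\varphi-\psi$ is $v_\chi$. At any character the coefficient of $q\,(\varphi-\psi)$ is $\mathbb E[e\,\overline{\chi(c_T)}]$. Parseval's identity for these two functions gives

$$q_{\min}^2\sum_{\chi\text{ moved}}\|v_\chi\|^2\le\frac1{|G|}\sum_cq(c)^2\,\|\varphi(c)-\psi(c)\|^2=\sum_{\chi\text{ moved}}\big\|\mathbb E[e\,\overline{\chi(c_T)}]\big\|^2\le\mathbb E\|h_T\|^2\sum_{\chi\text{ moved}}\kappa_\chi^T.\qquad\square$$

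**The example.** Take $G=\mathbb Z_6\times\mathbb Z_3\times\mathbb Z_3$ and $T=40$, with four equally likely symbols whose shifts are $0$ and the three unit vectors. Let $\Gamma$ exchange the last two factors. The moved characters are the 36 whose last two frequencies differ, and each has $\kappa_\chi=\frac14+\frac14+\frac12\cdot\frac14=\frac58$.

Write $\mu_\chi=\sum_sp(s)\chi(s)$. Equation 1 gives $q=\sum_\chi\overline{\mu_\chi}^{\,40}\chi$. The two characters with frequencies $(\pm1,0,0)$ have $|\mu_\chi|^2=13/16$. The other non-trivial characters with frequencies $(a,0,0)$ have $|\mu_\chi|^2\le7/16$. For every remaining non-trivial character, the no-op and the last two symbols contribute three cube roots of unity that are not all equal, so $|\mu_\chi|^2\le(1+\sqrt3)^2/16<1/2$. Hence

$$q_{\min}\ge1-2\,(13/16)^{20}-51\cdot2^{-20}>0.96,$$

and the factor multiplying $\mathbb E\|h_T\|^2$ in equation 5 is at most $36\,(5/8)^{40}/0.96^2<2.7\times10^{-7}$.
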